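# The Price of Not Knowing the Learning Problem in Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-optimal designs for federated learning (FL) are computed from the smoothness $L$, the optimality gap $\Delta$ and the noise level $\sigma$ of the learning problem. None of these is known before training. This paper determines what this ignorance costs, up to constant factors, for non-convex learning on heterogeneous hardware with quantized links. The answer depends on what is held fixed. With fixed time and energy budgets, an algorithm that knows none of the three parameters matches the best informed algorithm, with no logarithmic loss. With a fixed accuracy, a bound on $\sigma$ is indispensable, and we characterize all time and energy guarantees attainable without knowing $L$ and $\Delta$. Under a deadline, the characterization becomes a Kraft inequality. Its consequence is an unavoidable energy overhead that is logarithmic in the uncertainty on identical workers whose energy is dominated by the uplink, and log-squared on processors of graded frequencies. The converse holds in high dimension for arbitrary query rules and codes.

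## I. Introduction

An edge system can train faster by recruiting more or faster workers, but it then spends more energy. The right speed depends on how much work the learning problem requires, which becomes apparent only during training.

Li, Cui and Lau [1] minimize the energy of a quantized local SGD method under a deadline and an accuracy constraint. Their design takes $L$, $\sigma$ and an estimate of the optimal value from pre-training. Later energy studies, such as [2], also optimize within a given algorithm. Tyurin et al. [3] and Tyurin [4] study the optimal training time for known parameters. Their lower bounds concern zero-respecting methods with random sparsifiers, and the bound in [4], which includes the downlink, loses logarithmic factors. On one machine, unknown parameters can be handled with polylogarithmic overhead [5], [6], and some overhead is necessary in convex optimization [7]. In processor scheduling, it is classical to accelerate a job of unknown size as it proceeds [8]. These results leave open whether the optimum sought in [1] can be reached without its inputs.

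This paper answers that question in three steps.

1. We present *audited SGD*, which checks a vanishing fraction of its steps with high precision. For fixed budgets, it adapts to $L$, $\Delta$ and $\sigma$ at constant overhead (Theorem 2). To our knowledge, this is new even for one machine.
2. For a fixed accuracy, we characterize the attainable guarantees on arbitrary heterogeneous hardware (Theorem 3). No algorithm does better, up to constants, than one that follows a predetermined sequence of speeds and stops when it has finished.
3. We deduce the price of a deadline (Corollary 1). Suppose the energy of a step scales as (its duration)$^{-p}$, and $L\Delta$ ranges over dyadic levels $j=0,\dots,J$. Then overheads $\rho_j$ are attainable, up to constants, exactly when $\sum_j\rho_j^{-1/p}\le1$. The best uniform overhead is $\Theta((J+1)^p)$.

Several ingredients are borrowed. The weighted aggregation follows [3], and probing a random point of a step follows [9]. The hard instance uses the hidden chain and soft projection of [10], [11] and a one-sided penalty as in [4]. Stages that hide fresh directions behind Gaussian noise also appear in zeroth-order lower bounds [12]. The information argument builds on [13], [14].

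**Notation.** $\|\cdot\|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

## II. System Model

There is one server, indexed by $0$, and there are $N$ workers. Every worker has an unlimited supply of independent samples $\xi$ from a common distribution. A *query* names a point $x\in\mathbb R^D$ and an old or new sample, and returns $F(x;\xi)$ and $\nabla F(x;\xi)$. Let $f(x)=\mathbb E F(x;\xi)$ and $f^*=\inf f$.

**Problem 1 (Machine Learning Problem).** Find an *$\epsilon$-stationary* point, that is, an $x$ with $\|\nabla f(x)\|\le\epsilon$.

**Assumption 1 (Smoothness and Variance).** The gradient $\nabla f$ is $L$-Lipschitz and $f(0)-f^*\le\Delta$. For all $x$, $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Fix an initial step length $\gamma_0>0$. An instance has *difficulty at most $R$* if Assumption 1 holds with some $L,\Delta$ such that
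$$L\Delta/\epsilon^2\le R,\qquad 1\le L\gamma_0/\epsilon\le R^{2/3}.\tag{1}$$
With $R=L\Delta/\epsilon^2$, any fixed $\gamma_0$ satisfies the second condition once $\epsilon$ is small.

A query by worker $n$ takes time $h_n$ and energy $a_n$. Links carry packets of $\ell$ bits. An uplink packet of worker $n$ takes time $\tau_n$ and energy $b_n$, and a multicast packet takes $\tau_0$ and $b_0$. In the notation of [1],
$$h_n=C_n/F_n,\qquad a_n=\alpha_nC_nF_n^2,\qquad \tau_n=\ell/r_n,\qquad b_n=p_n\ell/r_n.$$
Each processor and link handles one operation at a time, and other arithmetic is free. Let $P=\lceil D/\ell\rceil$.

Nodes share randomness and access the problem only through queries. Query points, packet contents and the output are arbitrary measurable functions of what a node has seen. Any node may produce the output. The *time cost* is the instant of the output, and the *energy cost* is the total over all operations.

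**Assumption 2 (Scheduled Access).** The instants at which a node starts an operation are determined by the shared randomness, the delivered multicast packets and its own delivered packets. Thus timing is not a free communication channel.

**Assumption 3 (Packet Size).** We have $C\le\ell\le D$. The quantities $N,\sigma,\epsilon,\gamma_0$, the hardware constants, the budgets and the difficulty bounds lie in $[2^{-\ell},2^\ell]$.

## III. Algorithm Description and Convergence Analysis for Audited SGD

### A. Algorithm Description

A *$\delta$-oracle* returns, independently on each call at $x$, a vector $g$ with
$$\Pr\Big[\|g-\nabla f(x)\|\le\tfrac1{300}\max\{\delta,\|\nabla f(x)\|\}\Big]\ge0.99 .$$
An estimate is *$\delta$-accurate* if its error is at most $0.01\max\{\delta,\|\nabla f(x)\|\}$. From $O(\log(1/\zeta))$ calls, one obtains a $\delta$-accurate estimate with probability $1-\zeta$, without knowing $\delta$. It suffices to select the answer that is the center of the smallest ball containing a majority of the answers [15].

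Fix a $0.1$-net of the unit sphere with at most $21^D$ points.

**Algorithm 1 (Audited SGD).** The inputs are a work oracle, an audit routine and an integer $k_0\ge0$. Set $x=0$ and $\gamma=\gamma_0$. For $k=1,2,\dots$:

1. Call the work oracle at $x$ to get $g$. Let $w$ be a net point nearest to $g/\|g\|$, chosen arbitrarily if $g=0$.
2. With probability $(k+k_0)^{-1/6}$, *audit* $x$. Draw $U$ uniformly from $[0,1]$, and compute estimates $\hat g$ of $\nabla f(x)$ and $\hat g'$ of $\nabla f(x-U\gamma w)$. Raise an *alarm* if $\|\hat g'-\hat g\|>\|\hat g\|/4$.
3. After an alarm, set $\gamma:=\gamma/2$ and $x:=0$. Otherwise set $x:=x-\gamma w$.

### B. Convergence Analysis

Call $x$ *regular* if $\|\nabla f(x)\|\ge\delta$ and Step 1 at $x$ gives $\mathbb E\langle w,\nabla f(x)\rangle\ge0.8\|\nabla f(x)\|$. The second condition holds whenever
$$\Pr\big[\|g-\nabla f(x)\|\le0.04\|\nabla f(x)\|\big]\ge0.95.\tag{2}$$
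Indeed, on this event $w$ is within $0.18$ of the normalized gradient, so their inner product exceeds $0.98$.

**Theorem 1 (Convergence of Audited SGD).** Let $0<\delta\le L\gamma_0$, and let the work oracle be arbitrary. Suppose that all audit estimates in the first $K$ iterations are $\delta$-accurate. Let $K^*$ be the first iteration that audits an irregular point. Then
$$\mathbb E\min\{K^*,K\}\le\frac{50L\Delta}{\delta^2}+\frac{30L\gamma_0}{\delta}(K+k_0)^{1/3}.$$

*Proof.* Consider an audit at a regular point. Put $G=\|\nabla f(x)\|$ and $V=\|\nabla f(x-U\gamma w)-\nabla f(x)\|$. Accuracy gives
$$\big|\|\hat g'-\hat g\|-V\big|\le0.02G+0.01V,\qquad \big|\|\hat g\|-G\big|\le0.01G.$$
Hence $V>G/3$ forces an alarm, and an alarm implies $L\gamma\ge V>\delta/5$. All step lengths used up to iteration $K^*$ therefore satisfy $\gamma\ge\delta/(10L)$.

Let $\alpha=(K+k_0)^{-1/6}$ and $\Phi=f-f^*$. Condition on the start of an epoch with step length $\gamma$. End the epoch at an alarm, at iteration $K^*$ or at iteration $K$. For the analysis, perform the last step of the epoch unless it is iteration $K^*$. Let $\Phi_{\rm end}$ be the final value of $\Phi$.

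At a regular point, let $v$ be the measure of the set of $U$ for which $V>G/3$. Integration along the step gives
$$f(x-\gamma w)-f(x)\le-\gamma\langle\nabla f(x),w\rangle+\gamma G/3+L\gamma^2v .$$
The conditional mean of the right side is at most $-0.4\delta\gamma+L\gamma^2\mathbb Ev$. The alarm probability is at least $\alpha\mathbb Ev$, so the sum of $v$ over the epoch has mean at most $1/\alpha$.

At an irregular point, a step increases $f$ by at most $\gamma\sqrt{2L\Phi(x)}+L\gamma^2/2$. With probability at least $\alpha$, the point is audited and $\Phi_{\rm end}=\Phi(x)$. Thus the expected number of irregular iterations is at most $1/\alpha$. The sum of $\sqrt{\Phi(x)}$ over them has mean at most $\alpha^{-1}\mathbb E\sqrt{\Phi_{\rm end}}$.

Let $K_{\rm reg}$ count the regular iterations. Summing the increments yields
$$\mathbb E\Phi_{\rm end}\le\Delta-0.4\delta\gamma\,\mathbb EK_{\rm reg}+\frac{3L\gamma^2}{2\alpha}+\frac\gamma\alpha\sqrt{2L\,\mathbb E\Phi_{\rm end}} .$$
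The last term is at most $\mathbb E\Phi_{\rm end}+L\gamma^2/(2\alpha^2)$. Since $L\gamma/\delta\ge0.1$, the expected length of the epoch is at most $2.5\Delta/(\delta\gamma)+15L\gamma/(\delta\alpha^2)$. Sum this over $\gamma=2^{-i}\gamma_0\ge\delta/(10L)$. ∎

For difficulty at most $R$, $\delta\in\{\epsilon/2,\epsilon\}$ and $K\ge\max\{R,k_0\}$, Markov's inequality gives
$$\Pr[K^*>K]\le C(R/K)^{2/3}.\tag{3}$$
When audits can fail, we apply (3) to the run in which failed estimates are replaced by exact ones, and add the probability of a failure.

**Remark 1 (Interpretation of Theorem 1).** Within $O(R)$ iterations, an audit finds either a small gradient or a point where the work oracle is too noisy. Neither $L$ nor $\Delta$ is used.

## IV. Performance Metrics

We now determine the cost of one oracle call, which we call a *round*. Fix an integer $S\ge1$ and a time $t$. A *federated plan* consists of integer batch sizes $0\le B_n\le S$ and packet counts $0\le M_n\le P$ with
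$$\sum_nB_nM_n\ge SP,\qquad\max\{h_nB_n,\ \tau_nM_n,\ \tau_0P\}\le t\quad\text{for all }n.$$
Its energy is $b_0P+\sum_n(a_nB_n+b_nM_n)$. A *solo plan* is a worker $n$ with $h_nS\le t$, and its energy is $a_nS$. Let $e_S(t)$ be the least energy of a plan, or $\infty$ if there is none. This function is non-increasing in $t$.

**Lemma 1 (Cost of a Round).** A plan implements a $\delta$-oracle with $\delta=\sigma/(2\sqrt S)$ at $C$ times its time and energy. The implementation does not use $\sigma$.

*Proof.* Let $c$ be a large absolute integer. Under a solo plan, the worker runs the algorithm itself and averages $cS$ gradients.

Under a federated plan, the server first multicasts $O(P)$ packets. They contain a net index and control information, from which all workers reconstruct the query point $x$. Each worker with $B_nM_n>0$ averages $cB_n$ gradients to obtain $g_n$. In one packet, it sends the exponent of the least representable power of two $G_n\ge\|g_n\|$.

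The worker then sends $cM_n\ell$ signs of random projections, as in [16]. For each fresh shared vector $r\sim\mathcal N(0,I)$, it sends a sign $\varsigma$ with conditional mean $(\|g_n\|/G_n)\operatorname{sign}\langle r,g_n\rangle$. The vector $\sqrt{\pi/2}\,G_n\varsigma r$ has mean $g_n$ and second moment $\pi DG_n^2/2$. Let $\tilde g_n$ be the average of these vectors.

Put $\nu=\max\{\delta,\|\nabla f(x)\|\}$. The smallest representable power is below $\delta$, so $\mathbb EG_n^2\le4(\mathbb E\|g_n\|^2+\delta^2)\le24\nu^2S/B_n$. Therefore
$$\mathbb E\|\tilde g_n-\nabla f(x)\|^2\le\frac{42\nu^2SP}{cB_nM_n}.$$
The server averages these independent unbiased estimates with weights proportional to $B_nM_n$. The resulting variance is at most $42\nu^2/c$, and Chebyshev's inequality applies.

By (1) and Assumption 3, gradients have norm $2^{O(\ell)}$ at every point our algorithms reach. Since a packet holds exponents up to about $2^{\ell-1}$, overflow adds less than $0.001$ to the failure probability. ∎

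## V. Optimization under Fixed Budgets

### A. Problem Formulation

**Problem 2 (Fixed Budgets).** Given a time budget $T$ and an energy budget $E$, make the gradient norm as small as possible without knowing $L$, $\Delta$ or $\sigma$.

### B. Solution

Fix a family of plans, either all federated plans or the solo plans of one worker. Let $S_j$ be the largest $S$ for which the family has a plan with time $2^{-j}T$ and energy at most $2^{-j}E$. Let $H\ge1$ be the last level at which such a plan exists. Write $O_j$ for the oracle of Lemma 1 at level $j\le H$, and assign a *charge* of $2^{-j}$ to each call. Set
$$k_0=H^{24},\qquad i(k)=\min\Big\{H,\ \big\lfloor\tfrac{11}{12}\log_2(k+k_0)\big\rfloor\Big\}.$$

**Algorithm 2 (Tuning-Free Training).**

1. For $j=H,H-1,\dots,0$, run Algorithm 1 from scratch with work oracle $O_j$ until level $j$ is abandoned. An audit in iteration $k$ proceeds as follows.
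   - Compute $\hat g$ and $\hat g'$ from $CH$ calls to $O_{i(k)}$. Record $(x,\|\hat g\|)$ in list $i(k)$.
   - Call $O_j$ at $x$ a further $CH$ times. Abandon level $j$ if more than $3\%$ of the answers are farther than $0.02\|\hat g\|$ from $\hat g$.
2. Interrupt Step 1 when the total charge reaches a sufficiently large absolute constant.
3. From each list, take the point with the smallest record. Estimate the gradient at each of these points from $CH$ calls to $O_{i(1)}$. Output the point with the smallest estimated norm.

**Theorem 2 (Adaptation under Fixed Budgets).** Algorithm 2 takes time at most $CT$ and energy at most $CE$. Consider any $\epsilon$ and any instance of difficulty at most $R$, where $R\ge(CH)^{30}$. Suppose the family has a plan with $S=\lceil\sigma^2/\epsilon^2\rceil$, time $T/R$ and energy at most $E/R$. Then the output is $2\epsilon$-stationary with probability at least $0.95$.

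*Proof.* Step 3 has charge $O(H^22^{-i(1)})=O(1)$, which proves the cost bound.

Let $j^*=\lfloor\log_2R\rfloor$. Then $j^*\le H$, and $O_i$ is an $\epsilon$-oracle for every $i\le j^*$. Only $O(2^H)$ audits enter the argument. By Hoeffding's inequality, the following holds with probability at least $0.99$. All estimates from levels $i\le j^*$ are $\epsilon$-accurate, and every frequency in the abandonment test is within $0.02$ of its conditional mean.

Call an audit *successful* if $i(k)\le j^*$ and $\|\nabla f(x)\|<\epsilon$. Consider an unsuccessful audit with $i(k)\le j^*$. If it does not abandon the level, an answer of $O_j$ deviates with probability at most $0.05$. Then (2) holds and $x$ is regular. If $j=j^*$, an answer deviates with probability at most $0.01$, so the level is not abandoned.

For $j\ge j^*$ and a large constant $c$, put
$$K_j=\big\lceil\min\{cR\,2^{(j-j^*)/2},\,R^{1.05}\}\big\rceil.$$
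We have $k_0\le R$, and $i(k)\le j^*$ for all $k\le K_j$. By (3), every level $j\ge j^*$ that is started is abandoned or audits an irregular point within $K_j$ iterations, except with total probability
$$Cc^{-2/3}+CHR^{-1/30}\le0.01.$$
An audit of an irregular point either succeeds or abandons the level. At level $j^*$, both such an audit and an abandonment imply success. Hence a successful audit occurs within these iterations, unless Step 2 intervenes.

The work calls in these iterations have charge $\sum_{j\ge j^*}K_j2^{-j}=O(1)$. The audits have expected charge at most
$$CH^2\sum_{k\ge1}(k+k_0)^{-13/12}=O\big(H^2k_0^{-1/12}\big)=O(1).$$
By Markov's inequality, Step 2 intervenes too early with probability at most $0.01$.

A successful audit records a value at most $1.01\epsilon$. The point selected from its list thus has gradient norm at most $1.03\epsilon$, and the output has gradient norm at most $1.07\epsilon$. ∎

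**Remark 2 (Optimality of Algorithm 2).** Under the dimension condition of Theorem 3(ii), the plan assumed in Theorem 2 is necessary. If an algorithm that knows $L,\Delta,\sigma$ guarantees accuracy $\epsilon$ within $(T/C,E/C)$, that theorem with $J=0$ produces such a plan. The plan is federated unless one worker could finish alone.

**Remark 3 (One Machine).** Solo plans use no packets. For fixed $L,\Delta,\sigma,\gamma_0>0$ and all large $n$, Algorithm 2 attains $\|\nabla f(x)\|^2\le C\sqrt{L\Delta\sigma^2/n}$ with probability $0.95$ from $O(n)$ queries. This is the rate of tuned SGD [17], which is optimal [11], without the logarithmic factors of [5], [6].

## VI. Optimization under a Fixed Accuracy

### A. Problem Formulation

We now fix $\epsilon$, as in [1]. In this formulation a bound on $\sigma$ must be supplied.

To see this, let $\sigma\ge3\epsilon$ and $F(x;\xi)=\frac L2\|x\|^2-\xi x_1$. Compare $\xi=0$ with a variable that equals $3\epsilon/\zeta$ with probability $\zeta=9\epsilon^2/\sigma^2$, and is zero otherwise. No point is $\epsilon$-stationary for both instances, and $q$ queries distinguish them with probability at most $q\zeta$. So $\Omega(\sigma^2/\epsilon^2)$ queries are needed even on the noiseless instance.

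We therefore take $\sigma$ as given, and write $S=\lceil\sigma^2/\epsilon^2\rceil$ and $e=e_S$. We assume that relaying one packet costs no more than computing a batch:
$$\tau_0+\tau_n\le h_nS,\qquad b_0+b_n\le a_nS.$$
Let $R_j=2^jR_0$ for $0\le j\le J$, with $R_0\ge C$. Algorithms make at most $Q$ queries on every run, where $Q\ge CNSR_J$ is arbitrary.

**Problem 3 (Attainable Profiles).** A profile $(T_j,E_j)_{j=0}^J$ is *attainable* if one algorithm has the following property for every $j$. On every instance of difficulty at most $R_j$, with probability at least $0.95$, it outputs an $\epsilon$-stationary point within time $T_j$ and energy $E_j$. Determine the attainable profiles.

### B. Solution

**Theorem 3 (Characterization of Attainable Profiles).**

(i) For any $t_0,\dots,t_J$ with $e(t_j)<\infty$, the following profile is attainable:
$$T_j=C\sum_{i\le j}R_it_i,\qquad E_j=C\sum_{i\le j}R_ie(t_i).$$

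(ii) Suppose $D\ge CR_J\log(NQR_J)$. For every attainable profile there are $t_0,\dots,t_J$ such that
$$\sum_{i\le j}R_it_i\le CT_j,\qquad\sum_{i\le j}R_ie(t_i)\le CE_j\qquad\text{for all }j.$$
This holds even if $L$ is known.

*Proof of (i).* Execute blocks $j=0,1,\dots,J$. Block $j$ runs Algorithm 1 from scratch with $k_0=0$, using an optimal plan for $t_j$. It is limited to $K_j=\lceil CR_j\rceil$ iterations and $CK_j$ rounds. Each audit estimate uses $O(\log K_j)$ rounds and is $(\epsilon/2)$-accurate with probability at least $1-K_j^{-3}$. Stop and output $x$ when an audit gives $\|\hat g\|\le3\epsilon/4$. A solo worker uses its whole block and then reports its status in one relayed packet.

All estimates are accurate with probability at least $0.99$, and then any output is $\epsilon$-stationary. Take $\delta=\epsilon/2$. By (2), irregular points have gradient norm below $\epsilon/2$, so auditing one stops the algorithm.

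If the difficulty is at most $R_j$, then by (3) block $j$ stops within $K_j$ iterations, except with probability $0.01$. These iterations use $K_j+O(K_j^{5/6}\log K_j)$ rounds in expectation, so the round limit intervenes with probability at most $0.01$. Lemma 1 gives the costs. ∎

For (ii), we construct instances of different difficulties that look identical until the easier one has been solved. We then bound the cost of each of their stages.

### C. Hard Instances

Let $d=\lfloor D/2\rfloor$ and $x=(y,z)\in\mathbb R^d\times\mathbb R^d$, ignoring a possible spare coordinate. Fix $1\le m\le\bar m\le d/C$. Draw independent *keys* $u_i,v_i\sim\mathcal N(0,I/d)$ for $i\le\bar m$. Call them *good* if all $\|u_i\|$ and all singular values of $(v_1,\dots,v_{\bar m})$ lie in $[0.9,1.1]$. By Gaussian concentration, this has probability at least $0.99$.

The construction forces the algorithm to align $y$ with $u_i$ before it can see $v_i$. Moving $z$ along $v_i$ then releases $y$ and exposes a noisy copy of $u_{i+1}$.

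Let $\varphi(s)=\sin^2(2\pi(s-\frac14))$ on $[\frac14,\frac12]$, extended by $0$ on the left and $1$ on the right. Then $\varphi'^2=16\pi^2\varphi(1-\varphi)$. Put
$$\eta(s)=\varphi\big((3+s)/8\big),\qquad\beta(s)=\tfrac12\big(-s-\tfrac14\big)_+^2 .$$
We have $\eta'\ge\frac12$ on $[-\frac12,\frac12]$, and $-\beta'\ge\frac14$ on $(-\infty,-\frac12]$.

Let $\kappa(w)=\chi(\|w\|)w$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. The first two derivatives of $\kappa$ are bounded by absolute constants. For constants $r,A,A'$, chosen large in this order, define
$$\hat y=r\kappa(y/r),\qquad\hat z=\sqrt{\bar m}\,\kappa(z/\sqrt{\bar m}),\qquad s_i=\langle u_i,\hat y\rangle,\qquad c_i=\langle v_i,\hat z\rangle,$$
$$q_0=1,\qquad q_i=\varphi(c_i),\qquad\omega_i=q_{i-1}\prod_{l=i}^m(1-q_l),$$
$$\Psi=\sum_{i=1}^m\Big[A\varphi(c_i)-\beta(c_i)+\omega_i\big(s_i+\varphi(s_i)\eta(c_i)\big)\Big].$$
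A sample consists of independent vectors $\xi_i\sim\mathcal N(0,\lambda^2I)$, and its loss is
$$F(x;\xi)=-\Psi+\tfrac12\|y\|^2+\tfrac{A'}2\big(\|z\|-2\sqrt{\bar m}\big)_+^2-\sum_{i=1}^m\omega_i\langle\xi_i,\hat y\rangle .$$

**Lemma 2 (Properties of the Instances).** There is an absolute constant $C_1$ such that the following hold for good keys.

(a) Assumption 1 holds with $L=C_1$, $\Delta=C_1m$ and $\sigma^2=C_1\lambda^2d$.

(b) If $c_m\le\frac14$, then $\|\nabla f(x)\|>0.1$.

(c) Let $i\le m$. On the open set where $s_i<\frac14$ and $|c_l|<\frac14$ for all $l\ge i$, the loss equals a function $F^{(i)}$. This function does not depend on $m$, on $v_l$ for $l\ge i$, or on $u_l,\xi_l$ for $l>i$. It depends on $u_i,\xi_i$ only through $u_i+\xi_i$.

*Proof.* (a) Switch on each index $l$ independently with probability $q_l$. Then $\omega_i$ is the probability that $i-1$ is the last index switched on, so $\sum_i\omega_i\le1$. Considering the last one and the last two such indices also gives
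$$\sum_iq_i\prod_{l>i}(1-q_l)\le1,\qquad\sum_{i<i'}q_iq_{i'}\prod_{l>i,\,l\ne i'}(1-q_l)\le1.\tag{4}$$

For constants $|o_i|\le1$, let $W=\sum_io_i\omega_i$. The derivative $\partial W/\partial q_i$ equals $\prod_{l>i}(1-q_l)$ times a number in $[-2,2]$ that depends only on $q_1,\dots,q_{i-1}$. Since $\varphi'^2\le16\pi^2\varphi$, (4) bounds $\|\nabla_cW\|$ and the Frobenius norm of the off-diagonal part of $\nabla_c^2W$ by $C$. The diagonal entries are bounded as well. Choosing the signs $o_i$ shows that, for every unit direction $w$,
$$\sum_i|\partial_w\omega_i|\le C,\qquad\sum_i|\partial_w^2\omega_i|\le C.\tag{5}$$
Second derivatives are understood piecewise along lines. All functions here are continuously differentiable.

Each factor $s_i+\varphi(s_i)\eta(c_i)$ has bounded value and bounded first and second derivatives. By (5), $\Psi$ has a $C$-Lipschitz gradient in $(c,\hat y)$. Moreover, $\|\nabla_{\hat y}\Psi\|\le9$ and $\|\nabla_c\Psi\|\le C\sqrt{\bar m}$. The second derivative of $\hat z$ is $O(\bar m^{-1/2})$, so the chain rule proves smoothness.

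The gap bound follows from $f(0)=0$ and $\Psi\le Cm$. The variance is at most
$$C\lambda^2\Big(d\sum_i\omega_i^2+\sum_i\|\nabla_c\omega_i\|^2\Big)\le C\lambda^2(d+m).$$

(b) Suppose $\|\nabla f(x)\|\le0.1$. For large $r$ and $A'$, the quadratic terms force $\|y\|\le3r$ and $\|z\|\le3\sqrt{\bar m}$. Thus $\hat y=y$ and $\hat z=z$.

Put $g=\nabla_c\Psi$ and $V=(v_1,\dots,v_m)$. For large $A$,
$$g_i\ge\varphi'(c_i)-\beta'(c_i)+\omega_i\varphi(s_i)\eta'(c_i),\tag{6}$$
where all three terms are nonnegative. Also, $g_i=0$ if $c_i\ge1$.

We have $\nabla_zf=\mu z-Vg$ with $\mu\ge0$, and $\mu>0$ only if $\|z\|>2\sqrt{\bar m}$. In that case
$$\langle z,Vg\rangle=\sum_ic_ig_i\le\sqrt{\bar m}\,\|g\|\le0.56\|z\|\|Vg\|.$$
Hence $\|\nabla_zf\|\ge\|g\|/2$ in both cases, and $\|g\|\le0.2$.

By (6) and the identity for $\varphi'^2$, we get $\sum_l\min\{q_l,1-q_l\}\le0.01$. Let $i-1$ be the last index with $q_{i-1}\ge\frac12$. Then $i\le m$ because $q_m=0$. Furthermore, $\omega_i\ge0.99$ and $c_i<\frac12$. Take the inner product of $u_i$ with
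$$\nabla_yf=y-\sum_l\omega_l\big(1+\varphi'(s_l)\eta(c_l)\big)u_l.$$
This gives $s_i\ge0.99\cdot0.81-0.09-0.11>\frac12$, so $\varphi(s_i)=1$. Now (6) gives $g_i\ge\frac14$, a contradiction.

(c) On this set, $\varphi(s_i)=0$, $\varphi(c_l)=\beta(c_l)=0$ for $l\ge i$, and $\omega_l=0$ for $l>i$. Define $F^{(i)}$ by making these substitutions. ∎

Given any $L$, replace $F$ by $10\epsilon\vartheta F(x/\vartheta;\xi)$ with $\vartheta=10C_1\epsilon/L$, and set
$$\lambda^2=\frac{\sigma^2}{100C_1\epsilon^2d}.\tag{7}$$
The scaled instance is $L$-smooth, has variance at most $\sigma^2$, and has $L\Delta/\epsilon^2=100C_1^2m$. Its gradient norm exceeds $\epsilon$ whenever $c_m\le\frac14$. The choice $L=\epsilon/\gamma_0$ satisfies the second condition of (1). We continue to work in unscaled coordinates.

### D. Proof of the Converse

Set $m_j=2^j\lfloor R_0/(100C_1^2)\rfloor$ and $\bar m=m_J$. The instance with $m=m_j$ has difficulty at most $R_j$.

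Define an *ideal run* of the algorithm as follows. Begin in stage $i=1$, and process queries in order of their starting times, breaking ties by worker index. If a query has $s_i\ge\frac14$, end stage $i$ at that instant and increase $i$ by one. Answer the query using $F^{(i)}$ for the current $i$. Stop when stage $\bar m$ ends. The energy of a stage is that of the operations which start and finish within it.

Until stage $l$ ends, the ideal run does not use $v_l$. A query or output made before then therefore has $|c_l|\ge\frac14$ with probability at most $2\exp(-d/(512\bar m))$. Similarly, for any point independent of $u_i$,
$$\Pr[s_i\ge\tfrac14]\le\exp(-\psi d),\qquad\psi=1/(512r^2).\tag{8}$$
This applies to the query that starts stage $i$.

By the dimension condition, all these events together have probability at most $0.01$. Outside them, Lemma 2(c) shows that the real run on instance $m_j$ equals the ideal run until stage $m_j$ ends. By Lemma 2(b), an earlier output is incorrect. Thus, for every $j$,
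$$\Pr[\text{the ideal run completes stage }m_j\text{ within time }T_j\text{ and energy }E_j]\ge0.9.\tag{9}$$

**Lemma 3 (Cost of a Stage).** Suppose a fixed stage of the ideal run is completed with duration at most $t$ and energy at most $\mathcal E$, with probability at least $1/6$. Then $e(Ct)\le C\mathcal E$.

*Proof.* Let $i$ be the stage and $u=u_i$. Fix all randomness except $u$ and the components $\xi_i$ of the samples, so that the conditional probability is still at least $1/6$. This fixes the run up to the start of the stage.

Continue the run by answering all queries with $F^{(i)}$. Keep an operation of the stage if, when it finishes, the elapsed time is at most $t$ and the energy of the finished operations is at most $\mathcal E$. Let $\Pi$ be the transcript of the kept packets. Let $B_n$ and $M_n$ count the kept queries and packets of worker $n$. By Assumption 2, the schedule, the cutoff and these counts are determined by the transcript.

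Worker $n$ learns about $u$ only from packets and from at most $B_n$ fresh vectors $X_{n,l}=u+\lambda w_{n,l}$, where the $w_{n,l}$ are independent standard Gaussian vectors. We have
$$B_n\le\bar B_n:=\lfloor\min\{t/h_n,\mathcal E/a_n\}\rfloor .$$
Write $X_n=(X_{n,l})_{l\le\bar B_n}$. The query that ends the stage is one of at most $Q$ points determined by $(\Pi,X_n)$, for some $n$.

*Step 1: Solo plans.* Let $\delta_0$ be a small absolute constant. If $\bar B_n\ge\delta_0S$ for some $n$, the solo plan of that worker proves the lemma. So assume $\bar B_n<\delta_0S$ for all $n$.

Some $\bar B_n$ is positive, by (8). Hence $S\ge2$, and (7) gives $\lambda^2\ge S/(Cd)$. Let $\Lambda_n$ be the likelihood ratio of $X_n$ under mean $u$ against mean $0$. For $\|u\|\le1.1$,
$$\mathbb E[\Lambda_n\mid u]=\exp(\bar B_n\|u\|^2/\lambda^2)\le\exp(\psi d/8)$$
if $\delta_0$ is small enough. With probability at least $0.99$, we therefore have $\Lambda_n\le\exp(\psi d/4)$ for all $n$.

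*Step 2: The downlink.* Suppose $\ell\min\{t/\tau_0,\mathcal E/b_0\}\le\psi d/4$. After padding, there are at most $2^{\psi d/4}$ multicast strings. For each fixed string, the queries of worker $n$ depend only on $X_n$. Change the mean of $X_n$ to zero and apply (8). The completion probability is then at most
$$0.01+NQ\,2^{\psi d/4}\exp(-3\psi d/4)<1/6,$$
a contradiction. Hence $\tau_0P\le Ct$ and $b_0P\le C\mathcal E$.

*Step 3: The transcript is informative.* Let $p_n(\Pi\mid u)$ be the probability that $X_n$ is consistent with the packets of worker $n$ in $\Pi$. Then $p(\Pi\mid u)=\prod_np_n(\Pi\mid u)$, and the $X_n$ are independent given $(\Pi,u)$.

Define a reference law for $(u,\Pi,X_n)$. Draw $u$ and $\Pi$ independently from their marginals. Draw $X_n$ with mean zero, conditioned on consistency with $\Pi$. The density of the true law with respect to the reference law is
$$\frac{p(\Pi\mid u)}{p(\Pi)}\cdot\Lambda_n\cdot\frac{p_n(\Pi\mid0)}{p_n(\Pi\mid u)}.$$
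Under the true law, the third factor has mean at most $1$. The first factor is common to all workers, and the positive part of its logarithm has mean at most $I(u;\Pi)+1$.

Truncate each factor at $\exp(\psi d/4)$, and apply (8) under the reference law. This gives
$$\frac16\le\frac{4(I(u;\Pi)+1)}{\psi d}+0.01+N(1+Q)\exp(-\psi d/4).$$
Thus $I(u;\Pi)\ge d/C$.

*Step 4: Information requires both samples and packets.* The Gaussian logarithmic Sobolev inequality [18] states that $\operatorname{Ent}(G)\le\frac1{2d}\mathbb E[\|\nabla G\|^2/G]$ for smooth positive $G$ under $\mathcal N(0,I/d)$. Apply it to $p(\Pi\mid\cdot)$ and sum over transcripts:
$$I(u;\Pi)\le\frac1{2d}\mathbb E\|\nabla_u\ln p(\Pi\mid u)\|^2=\frac1{2d\lambda^2}\sum_n\mathbb E\|Z_n\|^2,$$
where $Z_n=\mathbb E[\sum_{l\le\bar B_n}w_{n,l}\mid\Pi,u]$. The cross terms vanish because the sums for different workers are centered, independent, and also independent given $(\Pi,u)$. Consequently,
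$$\sum_n\mathbb E\|Z_n\|^2\ge Sd/C.\tag{10}$$

Consistency with $\Pi$ involves only the first $B_n$ samples. So $Z_n$ is the mean of an $\mathcal N(0,B_nI)$ vector conditioned on an event of probability $p_n=p_n(\Pi\mid u)$. Jensen's inequality gives $\langle w,Z_n\rangle\le B_n\|w\|^2/2+\ln(1/p_n)$ for every $w$. Hence
$$\|Z_n\|^2\le2B_n\ln(1/p_n).$$

Given $u$ and the samples of the other workers, the strings sent by worker $n$ form a prefix-free set and have probabilities $p_n$. By Kraft's inequality, $Y=\ln(1/p_n)-\ell M_n$ satisfies $\mathbb E\exp(Y)\le1$. In particular, $\mathbb EY\le0$ and $\mathbb E(Y-\ell)_+\le\exp(-\ell)$.

Put $\bar M_n=\min\{P,\lfloor t/\tau_n\rfloor\}$. We obtain
$$\mathbb E\|Z_n\|^2\le2\ell\bar B_n\,\mathbb EM_n,\qquad\mathbb E\|Z_n\|^2\le4\ell\bar M_n\,\mathbb EB_n+2S\exp(-\ell).\tag{11}$$
The second bound uses $M_n\le\bar M_n$ when $1\le\bar M_n<P$, and $Z_n=0$ when $\bar M_n=0$. When $\bar M_n=P$, it follows from Wald's identity for the stopping time $B_n$, which gives $\mathbb E\|Z_n\|^2\le d\,\mathbb EB_n$.

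*Step 5: Extracting a plan.* Let $\theta_n=\min\{\mathbb EB_n/\bar B_n,\mathbb EM_n/\bar M_n\}\in[0,1]$, with $\theta_n=0$ if a denominator vanishes. By (10), (11) and $N\le2^\ell$, there is an absolute integer $C_2$ such that
$$\sum_n\theta_n\bar B_n\bar M_n\ge\frac{2SP}{C_2},\qquad\sum_n\theta_n(a_n\bar B_n+b_n\bar M_n)\le\mathcal E.$$
Minimizing the second sum subject to the first inequality is a fractional knapsack problem. We may therefore assume that at most one $\theta_n$ is fractional.

If the workers with $\theta_n=1$ contribute at least $SP/C_2$, keep them. Otherwise keep the fractional worker, whose weight is at least $1/C_2$ because $\bar B_n\bar M_n\le SP$. The kept workers have $\sum\bar B_n\bar M_n\ge SP/C_2$ and energy at most $C_2\mathcal E$.

Multiply their batch sizes and packet counts by $C_2$, capping them at $S$ and $P$. Each product becomes at least $\min\{SP,C_2\bar B_n\bar M_n\}$. Together with Step 2, this gives a federated plan with time $Ct$ and energy at most $C\mathcal E$. ∎

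*Proof of Theorem 3(ii).* Let block $j$ consist of stages $m_{j-1}+1,\dots,m_j$, where $m_{-1}=0$. It has $n_j\ge R_j/C$ stages. Let $\mathsf T_j$ and $\mathsf E_j$ be its duration and energy in the ideal run, taken to be infinite if the block is not completed. Let $\hat T_j$ and $\hat E_j$ be their $2/3$-quantiles, which are finite by (9).

With probability at least $1/3$, both $\mathsf T_j\le\hat T_j$ and $\mathsf E_j\le\hat E_j$. On this event, at least half of the stages in the block have duration at most $4\hat T_j/n_j$ and energy at most $4\hat E_j/n_j$. Some fixed stage thus meets both limits with probability at least $1/6$. Lemma 3 yields a $t_j$ with
$$R_jt_j\le C\hat T_j,\qquad R_je(t_j)\le C\hat E_j .$$

Let $\Sigma=\sum_{i\le j}\hat T_i$. Since $\Pr[\mathsf T_i\ge\hat T_i]\ge1/3$, (9) gives
$$\Sigma/3\le\mathbb E\sum_{i\le j}\min\{\mathsf T_i,\hat T_i\}\le T_j+0.1\Sigma .$$
Hence $\Sigma\le5T_j$. The same argument gives $\sum_{i\le j}\hat E_i\le5E_j$. ∎

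## VII. The Price of a Deadline

Fix a deadline $T$, as in [1]. Let $E_j^*$ be the infimum of the energies attainable within time $T$ when the difficulty is known to be at most $R_j$. We keep the hypotheses of Theorem 3(ii).

**Corollary 1 (Kraft Inequality for Energy).** Suppose that, for some $p,e_0,c_0>0$,
$$e(t)\ge e_0t^{-p}\quad\text{for }t\le t_+,\qquad e(t)\le c_0e_0t^{-p}\quad\text{for }t_-\le t\le t_+ .$$
Let $CR_Jt_-\le T\le R_0t_+/C$, and let $\rho_0,\dots,\rho_J\ge1$. The following hold with constants that depend only on $p$ and $c_0$.

(a) If the profile $(T,\rho_jE_j^*)_j$ is attainable, then $\sum_j\rho_j^{-1/p}=O(1)$.

(b) If $\sum_j\rho_j^{-1/p}\le1$, then a profile $(T,O(\rho_jE_j^*))_j$ is attainable.

In particular, the optimal competitive ratio is $\Theta\big((1+\log_2(R_J/R_0))^p\big)$.

*Proof.* Theorem 3 with a single level gives $E_j^*=\Theta(e_0R_j^{1+p}T^{-p})$.

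(a) The times from Theorem 3(ii) satisfy $t_j\le t_+$ and $R_je_0t_j^{-p}\le C\rho_jE_j^*$. Thus $R_jt_j=\Omega(T\rho_j^{-1/p})$. Sum over $j$ and use $\sum_jR_jt_j\le CT$.

(b) Put $\bar\rho_i=\min_{j\ge i}2^{p(j-i)}\rho_j$, so that $\sum_i\bar\rho_i^{-1/p}\le2$. Apply Theorem 3(i) with
$$t_i=\max\{t_-,\ T\bar\rho_i^{-1/p}/(CR_i)\}.$$
The total time is at most $T$. The energy at level $j$ is
$$O\Big(\sum_{i\le j}\bar\rho_iE_i^*\Big)=O\Big(\rho_jE_j^*\sum_{i\le j}2^{i-j}\Big)=O(\rho_jE_j^*).\qquad∎$$

**Example 1 (Identical Workers, $p=1$).** Let all workers have parameters $h,a,\tau,b$, and set
$$t_-=2\max\{h,\tau P,\tau_0P,hS/N\},\qquad t_+=hS\min\Big\{\frac12,\frac{bP}{aS+b_0P}\Big\}.$$
For $t\le t_+$ there is no solo plan, and $B_n\le t/h$ forces $\sum_nM_n\ge SPh/t$. Hence $e(t)\ge bPhS/t$. For $t\in[t_-,t_+]$, take $B=\lfloor t/h\rfloor$ and let $\lceil S/B\rceil$ workers send $P$ packets each. This costs at most $5bPhS/t$. The optimal overhead is therefore $\Theta(J+1)$.

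**Example 2 (Graded Processors, $p=2$).** Let the CPU frequencies double from each worker to the next. The energy law of [1] gives $h_n=2^{-n}h$ and $a_n=4^na$. Every plan uses at least $S$ queries, and the workers with $2^n\le Sh/(4t)$ supply at most half of that number. Hence $e(t)\ge aS^3h^2/(32t^2)$. For $2^{-N}Sh\le t\le Sh/2$, a solo plan costs at most $4aS^3h^2/t^2$. The optimal overhead is therefore $\Theta((J+1)^2)$.

**Remark 4 (Value of Pre-Training).** Pre-training performed by the workers is part of the algorithm, so it cannot evade the converse. Suppose instead that an estimated level $\hat j$ is supplied for free, and put $k=|j-\hat j|$. Corollary 1 permits the overhead $O\big((1+k)^p\log^{2p}(2+k)\big)$, which is constant when the estimate is right. It rules out $O((1+k)^p)$ with a constant independent of $J$.

## VIII. Conclusion

When the learning problem is known, fixing the budgets and fixing the accuracy describe the same tradeoff. When it is unknown, the two formulations separate. Fixed budgets allow adaptation to $L$, $\Delta$ and $\sigma$ at constant overhead. A fixed accuracy requires a bound on $\sigma$, and a deadline then imposes the price given by Theorem 3 and Corollary 1.

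The guarantees hold with constant probability, and their constants have not been optimized. The converse assumes scheduled access and a dimension larger than the difficulty by a logarithmic factor. The low-dimensional case and non-identically distributed data are not covered.
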